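# FEATURE SELECTION FOR COMPOSITE HYPOTHESIS TESTING WITHOUT MULTIPLICITIES: A STAIRCASE OF FUNDAMENTAL LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Meyn showed that $r$ relevant features among $m$, each perturbed by order $1/m$, can be identified from about $(m/n)^2\log m$ anomaly records of $n$ samples each. Their algorithm asks only whether a feature occurs in a record never, once, or more than once. We study the cost of merging the last two cases, which reduces each record to its set of distinct symbols.

We take a uniform null distribution and a known $r\to\infty$, with $r+\log m=o(n)$ and $n=o(m)$. For a fixed integer $k\ge0$, let $B_k=\min\{n,\ r(1+nr/m)^k\}$.

(i) If $k=0$, or if $r$ exceeds a large constant times $(m/n)^{2-1/k}$, every consistent algorithm needs order $B_k(m/n)^2\log m$ records;

(ii) If $r$ is below a small constant times $(m/n)^{2-1/(k+1)}$, or if $B_k=n$, this many records suffice for an exhaustive-search algorithm.

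The sample complexity therefore has a sequence of jumps as $r$ grows. For $n=m^\beta$, the number of jumps is unbounded as $\beta\to1$.

***Index Terms***: Feature selection, composite hypothesis testing, small sample, presence/absence data, moment matching, phase transition

## 1. INTRODUCTION

Anomaly records are often stored without multiplicities. A log may list the addresses contacted in a session, or the words used in a document, without saying how often each appeared. Standard feature selection scores for text are computed from data of this kind [2].

When a record is much shorter than the alphabet, little seems to be lost, since almost every symbol that occurs does so only once. Indeed, the rate-optimal algorithm of Huang and Meyn [1] already truncates every count at two. This paper asks whether their guarantee can be strengthened to counts truncated at one.

It cannot. A relevant feature can occur in exactly the same fraction of records as an irrelevant one, so rules that examine one feature at a time fail. The relevant set is still identifiable, because probabilities sum to one: an excess at one relevant feature forces a deficit at the others. The difficulty depends on how well the others can disguise this deficit.

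Our contribution is a matching pair of bounds, for a uniform null distribution, perturbations of order $1/m$, and $r+\log m=o(n)$:

(i) Hardness result: Once $r$ passes $(m/n)^{2-1/k}$, the first $k$ moments of the deficit can be hidden. The sample complexity is then multiplied by at least $B_k$, up to a constant;

(ii) Achievability result: Until $r$ reaches the next threshold, a factor of order $B_k$ is enough. A factor of order $n$ is always enough.

Theorem 1 states both. For example, let $n=m/\mathrm{polylog}(m)$ and $r=m^\rho$ with $0<\rho<1$. Polylogarithmically many records suffice in [1], but more than $m$ are needed without multiplicities.

### 1.1. Related work

The model is from [1], whose hardness proof builds on Paninski's work on uniformity testing [3]. Closely related is the problem of recovering a common support from many samples with few linear measurements each, solved in [4] by estimating coordinate variances. Garg et al. [5] use collisions within batches to test heterogeneous sources. Kania et al. [6] test binomial mixtures, where $t$ trials reveal $t$ moments. These works rely on second-order information about individual coordinates, which an occurrence indicator does not carry. We know of no earlier bounds for the present problem beyond the hardness result inherited from [1].

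Several of our tools are standard. Negative correlation under a constant-sum constraint is classical [7]. Moment matching and orthogonal polynomial expansions are used for lower bounds in [6, 8, 9]. Tests between convex sets, and their use in tournaments, are due to Le Cam and Birgé [10, 11].

## 2. MODEL AND DEFINITIONS

### 2.1. Composite hypothesis testing

The null distribution $\pi$ is uniform on $[m]$. An unknown set $\mathcal S\subset[m]$ of known size $r$ contains the relevant features. Fix $\alpha\in(0,1/2]$. As in [1], an anomaly is a distribution $\mu$ with

$$\mu(j)=\pi(j)\ \text{ for } j\notin\mathcal S,\qquad \sum_{j\in\mathcal S}|\mu(j)-\pi(j)|\ge\varepsilon:=\alpha r/m. \tag{1}$$

We write
$$\theta_j=m\mu(j),\qquad x_j=\theta_j-1,\qquad \lambda=n/m,\qquad \delta=\lambda^2r .$$

### 2.2. Feature selection from occurrence sets

There are $L$ independent records. Record $l$ consists of $n$ i.i.d. samples from an anomaly $\mu^{(l)}$. The algorithm sees only the *occurrence set* $\mathsf O^{(l)}\subset[m]$ of symbols that appear in it.

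Its error is the largest probability of not returning $\mathcal S$, over all $\mathcal S$ and $\{\mu^{(l)}\}$ satisfying (1) and the assumptions below. It is *consistent* if the error tends to zero.

For a single record, $I_j$ indicates that $j$ occurs, $D_U=\sum_{j\in U}I_j$, and $N_U$ is the number of samples in $U$. The *repeats* of a feature that occurs are its count minus one.

## 3. MAIN RESULTS

The first assumption fixes the asymptotic regime.

**Assumption 1.** $r\to\infty$, $\ r+\log m=o(n)$, and $n=o(m)$.

The other two are those of [1], with explicit constants.

**Assumption 2.** $\mu^{(l)}(j)\le c_1/m$, for a fixed $c_1\ge2$.

**Assumption 3.** $\frac1L\sum_{l}|\mu^{(l)}(j)-\pi(j)|\ge\alpha/m$ for every $j\in\mathcal S$.

With multiplicities, consistency is possible if $L\lambda^2/\log m\to\infty$ and impossible if this ratio tends to zero [1, Theorem 1]. Below, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $k,\alpha,c_1$, and $m$ is large.

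**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix an integer $k\ge0$ and let $B_k=\min\{n,\ r(1+\lambda r)^k\}$. There are constants $c,C>0$, depending only on $k,\alpha,c_1$, with the following properties.*

(i) *Suppose $\delta^{k+1}\le c\lambda$ or $B_k=n$. A consistent algorithm exists if*
$$L\ge C\,B_k\,\lambda^{-2}\log m .$$

(ii) *Suppose $\delta^k\ge C\lambda$. Every algorithm has error at least $1/2$ if*
$$L\le c\,B_k\,\lambda^{-2}\log m .$$

The cap at $n$ depends on each record having exactly $n$ samples.

**Corollary 1.** *Keep Assumptions 1–3, but let the record lengths be independent, unobserved $\mathrm{Poisson}(n)$ variables. Then (ii) holds with $r(1+\lambda r)^k$ in place of $B_k$. In particular, if $r\ge\max\{\lambda^{-2},m^\rho\}$ for a fixed $\rho>0$, no algorithm is consistent with $L$ polynomial in $m$.*

Some consequences of Theorem 1 follow.

(i) Let $n=m^{\beta+o(1)}$ and $r=m^{\rho+o(1)}$ with $0<\rho<\beta<1$, and put $t=\rho/(1-\beta)$. If $t<2$ and $1/(2-t)$ is not an integer, both parts apply with $k=\lfloor1/(2-t)\rfloor$. If $t\ge2$, both apply with $B_k=n$ for a large $k$. In these cases the sample complexity is determined up to a constant factor.

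(ii) Let $k\ge2$ and $\lambda^{-k}=o(n)$. As $r$ crosses a constant-factor window around $\lambda^{-2+1/k}$, the cost of losing multiplicities jumps from $\lambda^{-k}$ to $\min\{n,\lambda^{-k-1+1/k}\}$. For $n=m^{4/5}$ and $r=m^\rho$, the cost is of order $m^b$, with jumps at $\rho=3/10$, $1/3$ and $7/20$:

| $\rho$ | $(0,\frac15)$ | $(\frac15,\frac3{10})$ | $(\frac3{10},\frac13)$ | $(\frac13,\frac7{20})$ | $(\frac7{20},\frac45)$ |
|---|---|---|---|---|---|
| $b$ | $\rho$ | $2\rho-\frac15$ | $3\rho-\frac25$ | $4\rho-\frac35$ | $\frac45$ |

(iii) No rule that decides on $j$ from $(I_j^{(l)})_{l\le L}$ alone is consistent, for any $L$. This includes thresholding a chi-square score of occurrence frequencies. To see this, draw $\theta_j\in\{0,2\}$ independently for each record, with weights chosen so that $\mathsf P\{I_j=1\}=1-(1-1/m)^n$. Complete the anomaly as in Section 4. The indicators of $j$ then have the same law as those of an irrelevant feature.

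## 4. PROOF OF THE HARDNESS RESULT

We hide one relevant feature $j$ and use the others to disguise it. Fix $R\subset[m]$ of size $r-1$ and $W\subset R$ of size $r_0=\lfloor r/2\rfloor$. Let $\mathcal S=R\cup\{j\}$, with $j$ uniform on $[m]\setminus R$. Features in $R\setminus W$ always have
$$\theta_i=\frac{r-1-r_0/4}{r-1-r_0}\to\frac74 .$$

Put $w=e^{-\lambda}/(1+e^{-\lambda})$. The construction depends on an integer $h$ with $2h+4\le r_0$ and on two probability measures $f_+,f_-$ on $[0,1]$. Each anomaly is drawn independently, as follows.

1. Choose case $+$ with probability $w$, and case $-$ otherwise.
2. In case $+$, set $\theta_j=0$ and give four features of $W$ the value $1/2$. In case $-$, set $\theta_j=2$ and give these four the value $0$.
3. In case $\pm$, draw $\tau\sim f_\pm$. Each of $h$ further disjoint pairs in $W$ independently receives the values $(1/2,0)$ with probability $\tau$, and $(1/4,1/4)$ otherwise.
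4. Give the rest of $W$ the value $1/4$. Then permute the values within $W$ uniformly at random.

The values on $\mathcal S$ sum to $r$ and lie in $[0,1/2]\cup[3/2,2]$. Every realization therefore satisfies (1) and Assumptions 2–3.

We first Poissonize. Under $P_j$, draw $\theta$ as above and run independent Poisson processes of rates $\lambda\theta_i$ on $[0,1]$. Define a reference law $Q$ in the same way, with two changes: $\theta_i=1$ for all $i\notin R$, and $W$ is in case $-$ with probability $w$. The law $Q$ does not depend on $j$.

Direct calculation gives
$$P_j\{I_j=0\}=e^{-\lambda},\qquad P_j\{\text{case }-\mid I_j=0\}=w .$$
Hence **$P_j$ and $Q$ coincide on $\{I_j=0\}$**. On $\{I_j=1\}$, the law $P_j$ is in case $-$.

For a feature of rate $\gamma$, let
$$\varphi_\gamma(v)=\mathsf E[v^{\text{repeats}};\text{ it occurs}]=e^{-\gamma}(e^{\gamma v}-1)/v .$$
Then $\varphi_{2\gamma}(v)=\varphi_\gamma(v)(e^{-\gamma}+e^{\gamma(v-1)})$. So, given that it occurs, a feature of rate $2\gamma$ has the repeats of a rate-$\gamma$ feature plus an independent number of *extra* repeats. We apply this in $W$ with $\gamma=\lambda/4$, and to $j$ with $\gamma=\lambda$.

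Let $K$ be the total number of extra repeats in $W\cup\{j\}$, plus an independent $\mathrm{Poisson}(M)$ variable.

**Lemma 1.** *Suppose $\delta^k\ge C\lambda$ with $C$ large enough. One can choose $h,f_+,f_-$ so that, for all $M\ge\lambda n/16$, the laws of $(D_W,K)$ given $I_j=1$ under $P_j$ and $Q$ have divergence*
$$\chi^2\lesssim\frac{\lambda^2}{(\lambda r)^{k+1}}+\frac{\lambda^2}{M}. \tag{2}$$

*Proof.* We use the generating function $\mathsf E[(1+s)^{D_W}(1+u)^K]$. Put
$$q=e^{-\lambda/4},\qquad p=1-q,\qquad z=\frac{s}{1+ps},\qquad \omega=e^{\lambda u/4}-1 .$$
Features of $W$ with values $0$, $1/4$, $1/2$ contribute, respectively, the factors
$$1,\qquad 1+ps,\qquad q(1+ps)+p(1+s)e^{\lambda u/4}. \tag{3}$$
After division by $1+ps$, the first and third become
$$g_0=1-pz,\qquad g_2=1+pqz+p\omega(1+qz).$$
Their product is $g_0g_2=1+p^2\sigma$, where
$$\sigma=(1+qz)\big(-z+(1-pz)\omega/p\big).$$

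Define
$$J_\pm=\int(1+\tau p^2\sigma)^h\,df_\pm(\tau),\qquad \Psi_+=g_2^4J_+,\qquad \Psi_-=g_0^4J_- .$$
The two conditional generating functions are $(1+ps)^{r_0}e^{Mu}$ times
$$\big(w+(1-w)e^{\lambda u}\big)\Psi_-\quad\text{and}\quad w\Psi_-+(1-w)\Psi_+ .$$
The difference of these multipliers is $(1-w)H$, where
$$H=e^{\lambda u}\Psi_--\Psi_+=\sum_{a,b}H_{ab}z^au^b .$$

We will choose $f_+(\{0\})\ge1/2$. By (3), the law under $Q$ then dominates $\frac12(1-w)q^4$ times $\mathbb B=\mathrm{Bin}(r_0,p)\otimes\mathrm{Poisson}(M)$.

For $a\le r_0$, the signed measure with generating function $(1+ps)^{r_0}e^{Mu}z^au^b$ has a $\mathbb B$-density that is a Krawtchouk polynomial times a Charlier polynomial. These densities are orthogonal. Since $H$ is a finite combination of terms $z^ae^{tu}$ with $a\le r_0$, Parseval's identity gives
$$\chi^2\lesssim\sum_{a,b}H_{ab}^2\,\frac{b!}{\binom{r_0}{a}(pq)^aM^b}. \tag{4}$$

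*The case $k=0$.* Take $h=0$, with $f_\pm$ the point mass at $0$. For $0\le a\le4$, the coefficient of $z^a$ in $H$ is a combination of $e^{i\lambda u/4}$, $0\le i\le4$, with weights $O(\lambda^a)$. For $a=0$ it vanishes at $u=0$, so it contributes $O(e^{\lambda^2/M}-1)=O(\lambda^2/M)$ to (4). Each $a\ge1$ contributes $O(\lambda^{2a}/(\lambda r)^a)=O(\lambda/r)$. This proves (2).

*The case $k\ge1$: matching moments.* Take
$$h=\min\{\lfloor r_0/2\rfloor-2,\ \lfloor p^{-2}\rfloor\}.$$
Then $h\to\infty$, and $\bar\delta:=hp^2\le1$ satisfies $\bar\delta\asymp\min\{\delta,1\}$. Let $f_+$ be the equal mixture of the point mass at $0$ and the uniform law. Write $\Delta_i=\int\tau^i\,d(f_--f_+)$.

At $u=0$ we have $\sigma=-z(1+qz)$. The requirement $H_{a0}=0$ for all $a\le k$ reads
$$\sum_{i=1}^k\binom hi p^{2i}\Delta_i\,\sigma^i\equiv\big((g_2/g_0)^4-1\big)J_+\pmod{z^{k+1}} .$$
The right side has no constant term, and its coefficients up to order $k$ are $O(\lambda)$. The system is triangular, and $\binom hi p^{2i}\asymp\bar\delta^i$ for $i\le k$. It therefore has a solution with $|\Delta_i|\lesssim\lambda\bar\delta^{-i}$.

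Let $f_--f_+$ have as its density the polynomial of degree at most $k$ with integral zero and these $k$ moments. Its supremum is $O(\lambda\bar\delta^{-k})$, which is at most $1/2$ for large $C$. Thus $f_-$ is a probability measure. The bound on the supremum also gives
$$|\Delta_i|\lesssim\lambda\bar\delta^{-i}\quad\text{for all } i\ge1. \tag{5}$$

*The case $k\ge1$: the remaining coefficients.* Let $z,u$ be complex with $|z|,|u|\le t$, where $t\ge1$, and put $y=\lambda t$. Then
$$1+p^2|\sigma|\le1+2y^2+2y(e^y-1)(1+y)\le e^{O(y^2)} .$$
Since $h\le p^{-2}$, both $(1+p^2|\sigma|)^h$ and $(1+|\sigma|/h)^h$ are at most $(1+p^2|\sigma|)^{1/p^2}\le e^{O(t^2)}$. The first bounds $|J_\pm|$. The second, with (5), gives
$$|J_--J_+|\lesssim\lambda\sum_i\binom hi\Big(\frac{|\sigma|}h\Big)^i\le\lambda e^{O(t^2)} .$$

Now write
$$H=(e^{\lambda u}g_0^4-1)J_--(g_2^4-1)J_++(J_--J_+).$$
The factors multiplying $J_-$ and $J_+$ in the first two terms are at most $\lambda e^{O(t)}$ in modulus. Hence $|H|\le\lambda e^{O(t^2)}$.

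Cauchy's estimate with $t^2=a+b\ge1$ gives
$$H_{ab}^2\le\lambda^2e^{O(a+b)}(a+b)^{-(a+b)} .$$
Since $\binom{r_0}a\ge(r_0/a)^a$ and $b!\le b^b$, the $(a,b)$ term of (4) is at most $\lambda^2(C'/(\lambda r))^a(C'/M)^b$, where $C'$ does not depend on $C$.

The hypothesis gives $\lambda r\ge\min\{C,1/\lambda\}$, and $M\ge\lambda r/16$. Both ratios are therefore below $1/2$ for large $C$. Summing over the terms with $a>k$ or $b\ge1$ proves (2). □

We now return to records of fixed length. Let $\bar P_j$ and $\bar Q$ be the laws of the occurrence set under $P_j$ and $Q$, conditioned on the total count being $n$. Under $P_j$ the total rate is always $n$. So $\bar P_j$ is exactly the law of one observation in our construction.

**Lemma 2.** *With the choices of Lemma 1, $\ \mathrm{KL}(\bar P_j\|\bar Q)\lesssim\lambda^2/B_k$.*

*Proof.* Choose $G\subset[m]\setminus\mathcal S$ of size $\lfloor m/2\rfloor$. Let $Y$ consist of:

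- the occurrence set within $W\cup\{j\}$;
- the first arrival times $t_i$ for $i\in G$, with $t_i=\infty$ if $i$ does not occur;
- the total count $N_*$ of $W\cup\{j\}\cup G$.

Given the $t_i$, the number of repeats in $G$ is Poisson with mean $M=\lambda\sum_{i\in G}(1-t_i)_+$. The number of $i$ with $t_i\le1/2$ is binomial with mean $(1+o(1))n/4$. By the Chernoff bound, $M\ge\lambda n/16$ except with probability $e^{-\Omega(n)}\le1/m$.

Condition on the $t_i$ and on $I_j=1$. Under both laws, $Y$ is obtained from $(D_W,K)$ by the same randomization: choose a uniform subset of $W$ of size $D_W$, and add the repeats that are not extra. When $M\ge\lambda n/16$, the conditional divergence is thus bounded by (2).

For other $M$, it is at most the divergence of the full counts on $W\cup\{j\}$. This is $O(1)$: the set $W$ contributes at most $\log(1/w)$, and the log-likelihood ratio for $j$ is at most $N_{\{j\}}\log2$.

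The two laws agree on $\{I_j=0\}$, and $\mathsf P\{I_j=1\}\le\lambda$. The chain rule gives
$$\mathrm{KL}(P_j^Y\|Q^Y)\lesssim\lambda\Big(\frac{\lambda^2}{(\lambda r)^{k+1}}+\frac\lambda n+\frac1m\Big)\lesssim\frac{\lambda^2}{B_k}, \tag{6}$$
where we used $\lambda r\ge1$ when $k\ge1$.

The remaining features are independent of $Y$. They have the same deterministic rates under both laws, with sum at least $n/3$. Conditioning on a total of $n$ therefore reweights both laws of $Y$ by the same function
$$g(Y)=\mathsf P\{\text{remaining count}=n-N_*\}\lesssim n^{-1/2}.$$
Let $Z$ and $Z'$ be the normalizers under $P_j$ and $Q$. Then $Z=e^{-n}n^n/n!\asymp n^{-1/2}$.

Writing $P$ and $Q$ for the densities of $Y$, we have
$$\int g\Big(P\log\frac PQ-P+Q\Big)=Z\,\mathrm{KL}\Big(\frac{gP}Z\,\Big\|\,\frac{gQ}{Z'}\Big)+\Big(Z\log\frac Z{Z'}-Z+Z'\Big).$$
Both bracketed expressions are nonnegative. So conditioning multiplies the divergence by at most $\sup g/Z=O(1)$. After conditioning, the occurrence set is generated from $Y$ in the same way under both laws. Data processing completes the proof. □

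*Proof of Theorem 1(ii).* Given $j$, the observations are i.i.d. with law $\bar P_j$, and $\bar Q$ does not depend on $j$. By Fano's inequality, the error is at least
$$1-\frac{L\max_j\mathrm{KL}(\bar P_j\|\bar Q)+\log2}{\log(m-r+1)} .$$
By Lemma 2, this exceeds $1/2$ for small $c$. □

*Proof of Corollary 1.* No conditioning is needed here. Under both $P_j$ and $Q$, the occurrence set is generated from $(I_j,D_W)$ in the same way. Discard $K$ in Lemma 1 and let $M\to\infty$. The divergence per record is then $O(\lambda^3/(\lambda r)^{k+1})$, and Fano's inequality gives the first claim.

If $r\ge\lambda^{-2}$, then $\delta\ge1$ and $\lambda r\ge\sqrt r$. The first claim applies for every fixed $k$, which proves the second. □

## 5. A FEATURE SELECTION ALGORITHM

The algorithm is a tournament among candidate sets. For $T\subset[m]$, let
$$\mathcal X_T=\Big\{x\in[-1,c_1-1]^m:\ x_j=0\text{ for }j\notin T,\ \ \sum_jx_j=0\Big\}.$$
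Let $P_x$ be the law of the occurrence set when $\mu(j)=(1+x_j)/m$.

For $|T|=r$, let $\mathcal Q_T$ be the set of mixtures $\int P_x\,d\varrho(x)$, where $\varrho$ is a probability measure on $\mathcal X_T$ with $\int x_j^2\,d\varrho\ge\alpha^2$ for every $j\in T$. This set is convex and compact. By Assumption 3 and Jensen's inequality, the average law of the $L$ observations lies in $\mathcal Q_{\mathcal S}$.

To separate two such sets we need a statistic that estimates $\sum_{j\in U}x_j^2$. In this section $q=e^{-\lambda}$ and $p=1-q$. Fix $U\subset V\subset[m]$ with $|U|=d\le r$ and $|V|\le2r$, and put
$$X=D_U-dp,\qquad \xi(x)=\sum_{j\in U}(q-e^{-\lambda\theta_j}).$$

Let $\tilde{\mathsf E}_x$ denote expectation under independent $\mathrm{Poisson}(\lambda\theta_i)$ counts. For $x\in\mathcal X_V$ and any nonnegative function $f$ of the counts on $V$,
$$\mathsf E_xf\lesssim\tilde{\mathsf E}_xf. \tag{7}$$
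Indeed, the density ratio is the $\mathrm{Poisson}(n-\lambda|V|)$ mass at $n-N_V$ divided by the $\mathrm{Poisson}(n)$ mass at $n$, and this is bounded. In particular, $\mathsf E_x(X-\xi)^2\lesssim\lambda d$.

**Lemma 3.** *Suppose that one of the following holds, with $c$ small enough:*

(a) *$B=n$ and $\lambda n\ge1$;*

(b) *$B=r(1+\lambda r)^k\le cn$ and $\delta^{k+1}\le c\lambda$.*

*Then there is a function $F$ of the occurrence set such that, for all $x\in\mathcal X_V$,*
$$\Big|\mathsf E_xF-\lambda^2\sum_{j\in U}x_j^2\Big|\le\frac{\alpha^2\lambda^2d}4,\qquad \mathsf E_xF^2\lesssim\lambda B\,\big(\lambda d+\xi(x)^2\big). \tag{8}$$

*Proof in case (a).* This statistic uses the fixed record length to recover the missing repeats. Let $\bar D=D_{V^c}-\mathsf E_xD_{V^c}$. The centering is known and does not depend on $x$. With $\kappa=(1-|V|/m)(1-1/m)^n\to1$, define
$$F=2\kappa^{-1}X\bar D+2(1-\lambda)D_U+d\lambda^2 .$$

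For $j\in U$,
$$\mathsf E_x[I_j\bar D]=(m-|V|)\Big[\Big(1-\frac{\theta_j+1}m\Big)^n-\Big(1-\frac{\theta_j}m\Big)^n\Big(1-\frac1m\Big)^n\Big].$$
This equals $-\kappa\lambda\theta_je^{-\lambda\theta_j}+O(\lambda/m)$. Also $\mathsf E_xI_j=1-e^{-\lambda\theta_j}+O(\lambda/m)$. Expanding in $\lambda$, feature $j$ contributes $\lambda^2x_j^2+o(\lambda^2)$ to $\mathsf E_xF$. This proves the first bound.

Given the counts on $V$, the other $n-N_V$ samples are uniform on $V^c$. Resampling one of them changes $D_{V^c}$ by at most one, and does so with probability $O(\lambda)$. By the Efron–Stein inequality, the conditional variance of $D_{V^c}$ is $O(\lambda n)$. Its conditional mean is a 1-Lipschitz function of $N_V$, and $N_V$ has mean $\lambda|V|$ and variance $O(\lambda r)$. Hence
$$\mathsf E_x[\bar D^2\mid\text{counts on }V]\lesssim\lambda n+(N_V-\lambda|V|)^2 .$$

Apply (7) and split $N_V=N_U+N_{V\setminus U}$. Under $\tilde{\mathsf E}_x$, the second summand is independent of $X$. The fourth central moments of $X$ and $N_U$ are $O(\lambda d+\lambda^2d^2)$. It follows that
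$$\mathsf E_x[X^2\bar D^2]\lesssim(1+\lambda n)(\lambda d+\xi^2).$$
The other terms of $F$ have second moment $O(\lambda d+\lambda^2d^2)$. Since $\lambda n\ge1$ and $d\le n$, the second bound follows. □

*Proof in case (b).* This statistic estimates the deficit on $V\setminus\{j\}$ and correlates it with $I_j$. Note that $\delta\to0$. Put
$$Z_i=(I_i-p)/q,\qquad a_i=\tilde{\mathsf E}_xZ_i=1-e^{-\lambda x_i},\qquad \Gamma_j(z)=\prod_{i\in V\setminus\{j\}}(1+zZ_i).$$

*The mean.* We have $a_i+a_i^2/2=\lambda x_i+O(\lambda^3)$ and $\sum_{i\in V}x_i=0$. Let $b=\frac12\sum_{i\in V\setminus\{j\}}a_i^2=O(\delta)$. Coefficientwise modulo $z^{k+2}$,
$$\log\tilde{\mathsf E}_x\Gamma_j=-\lambda x_jz-b(z+z^2)+O(\lambda\delta),$$
and therefore
$$\tilde{\mathsf E}_x\Gamma_j=e^{-b(z+z^2)}-\lambda x_jz+o(\lambda).$$

Let $\Lambda$ be the linear functional that re-expands a series in powers of $z+z^2$ and extracts the coefficient of $(z+z^2)^{k+1}$. It depends only on coefficients up to order $k+1$, and
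$$\Lambda(1)=0,\qquad \Lambda\big(e^{-b(z+z^2)}\big)=\frac{(-b)^{k+1}}{(k+1)!},\qquad \Lambda(z)=\frac{(-1)^k}{k+1}\binom{2k}k\ne0 .$$
Define
$$F_j=-\Lambda(\Gamma_j)/\Lambda(z),\qquad F=\sum_{j\in U}Z_jF_j .$$
Then $\tilde{\mathsf E}_xF_j=\lambda x_j+O(\delta^{k+1})+o(\lambda)$. By independence,
$$\tilde{\mathsf E}_xF=\lambda^2\sum_{j\in U}x_j^2+O(d\lambda\delta^{k+1})+o(d\lambda^2). \tag{9}$$

The statistic $F$ is a linear combination, with weights depending only on $k$, of
$$F^{(t)}=\sum_{A\subset V,\ |A|=t}|A\cap U|\prod_{i\in A}Z_i,\qquad 2\le t\le k+2 .$$
In a record of length $n$, the probability that $t$ given features all occur is
$$n(n-1)\cdots(n-t+1)\int_{\prod_i[0,\mu(i)]}\Big(1-\sum_iy_i\Big)^{n-t}dy .$$
For $t\le k+2$, this is $1+O(1/n)$ times its Poisson counterpart $n^t\int e^{-n\sum_iy_i}dy$. So passing from $\tilde{\mathsf E}_x$ to $\mathsf E_x$ changes the mean of each product in $F^{(t)}$ by $O(\lambda^t/n)$.

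There are $O(dr^{t-1})$ products with nonzero weight, so the total change is $O(d\lambda^2B/n)$. Together with (9), this proves the first bound in (8) for small $c$.

*The second moment.* By (7), it suffices to bound $\tilde{\mathsf E}_x(F^{(t)})^2$. Let $e_s(V')$ be the elementary symmetric polynomial of degree $s$ in $(a_i)_{i\in V'}$, with $e_{-1}=0$. Put $\zeta=\lambda+\delta$, so that $\zeta\to0$ and $\zeta\lesssim\lambda r$.

If $V'$ omits at most $k+3$ elements of $V$, all power sums of $(a_i)_{i\in V'}$ are $O(\zeta)$. Newton's identities then give $e_s(V')=O(\zeta)$ for $1\le s\le k+2$.

Expand $F^{(t)}$ in the orthogonal products $\prod_{i\in A}(Z_i-a_i)$. For $|A|=s$, the product has second moment $O(\lambda^s)$ and coefficient
$$|A\cap U|\,e_{t-s}(V\setminus A)+\sum_{j\in U\setminus A}a_j\,e_{t-s-1}\big(V\setminus(A\cup\{j\})\big). \tag{10}$$

The first term of (10) vanishes unless $A$ meets $U$. It is $O(1)$ in general and $O(\zeta)$ when $s=1$. Its total contribution to the second moment is at most of order
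$$\lambda d\,\zeta^2+\lambda d\sum_{s=2}^t(\lambda r)^{s-1}.$$

The second term vanishes when $s=t$. Otherwise it equals
$$e_{t-s-1}(V\setminus A)\sum_{j\in U\setminus A}a_j+O(\lambda^2d).$$
Since $\xi=q\sum_{j\in U}a_j$, this is $O(\zeta|\xi|+\lambda^2d)$ for $s=0$, and $O(|\xi|+\lambda+\lambda^2d)$ for $s\ge1$. As $\lambda^2+\lambda^4d^2\lesssim\lambda d$, its total contribution is at most of order
$$\zeta^2\xi^2+\lambda^4d^2+(\lambda d+\xi^2)\sum_{s=1}^{t-1}(\lambda r)^s .$$
Both contributions are $O\big(\lambda r(1+\lambda r)^k(\lambda d+\xi^2)\big)$. □

Under the hypothesis of Theorem 1(i), a statistic satisfying (8) with $B=B_k$ always exists. If $\lambda n\ge1$, either (b) applies, or $B_k\asymp n$ and (a) applies. If $\lambda n<1$, then $\lambda r\to0$, so (b) applies with $k=0$ and $B=r\le B_k$.

Write $\mathrm{hel}(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$.

**Lemma 4.** *Under the hypothesis of Theorem 1(i), if $P\in\mathcal Q_T$, $Q\in\mathcal Q_{T'}$ and $|T'\setminus T|=d\ge1$, then*
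$$\mathrm{hel}(P,Q)^2\gtrsim d\lambda^2/B_k .$$

*Proof.* Take $U=T'\setminus T$ and $V=T\cup T'$. Since $d\le B_k$, we may assume $\mathrm{hel}(P,Q)<\lambda$. Fix any $\eta$ with $\mathrm{hel}(P,Q)<\eta\le\lambda$, and let $\varrho$ be the mixing measure of $Q$.

We first remove the rare $x$ for which $\xi$ is large. Under $P$, the vector $x$ vanishes on $U$, so $\mathsf E_PX^2\lesssim\lambda d$. The inequality $Q\le2P+2(\sqrt Q-\sqrt P)^2$ gives
$$\mathsf E_Q\min\{X^2,\lambda d/\eta^2\}\lesssim\lambda d .$$
Since $\mathsf E_x(X-\xi)^2\lesssim\lambda d$, it follows that
$$\int\min\{\xi^2,\lambda d/\eta^2\}\,d\varrho\lesssim\lambda d .$$

The set $\{\xi^2>\lambda d/\eta^2\}$ therefore has $\varrho$-measure $O(\eta^2)=o(1)$. Condition $\varrho$ on its complement to obtain $\varrho'$, with mixture $Q'$. Then
$$\mathrm{hel}(P,Q')\lesssim\eta,\qquad\int\xi^2d\varrho'\lesssim\lambda d,\qquad\int\sum_{j\in U}x_j^2\,d\varrho'\ge\tfrac34\alpha^2d .$$

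By (8) and the Cauchy–Schwarz inequality,
$$\tfrac14\alpha^2\lambda^2d\le\mathsf E_{Q'}F-\mathsf E_PF\le\mathrm{hel}(P,Q')\sqrt{2\mathsf E_PF^2+2\mathsf E_{Q'}F^2}\lesssim\eta\sqrt{\lambda^2dB_k}.$$
Hence $\eta^2\gtrsim d\lambda^2/B_k$. Letting $\eta\downarrow\mathrm{hel}(P,Q)$ proves the lemma. □

*Proof of Theorem 1(i).* Over positive functions $\phi$ of the occurrence set,
$$\inf_\phi\big(\mathsf E_P\phi+\mathsf E_Q\phi^{-1}\big)=2-\mathrm{hel}(P,Q)^2 .$$
The objective is convex in $\phi$ and affine in $(P,Q)$, and $\mathcal Q_T\times\mathcal Q_{T'}$ is convex and compact. By the minimax theorem and Lemma 4, there is a single $\phi$ with
$$\sup_{P\in\mathcal Q_T}\mathsf E_P\phi+\sup_{Q\in\mathcal Q_{T'}}\mathsf E_Q\phi^{-1}\le2-2c'd\lambda^2/B_k$$
for a constant $c'>0$. Rescale $\phi$ so that the two suprema are equal. Each is then at most $1-c'd\lambda^2/B_k$. Set $\phi_{T,T'}=\phi$ and $\phi_{T',T}=1/\phi$.

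Say that $T$ *beats* $T'$ if $\prod_l\phi_{T,T'}(\mathsf O^{(l)})<1$. The algorithm returns the set that beats all others, if there is one.

Let $|T\setminus\mathcal S|=d$. By Markov's inequality, independence and the AM–GM inequality,
$$\mathsf P\{\mathcal S\text{ does not beat }T\}\le\Big(\frac1L\sum_l\mathsf E\,\phi_{\mathcal S,T}(\mathsf O^{(l)})\Big)^L\le e^{-c'Ld\lambda^2/B_k}.$$
There are at most $m^{2d}$ such sets $T$. The error is therefore at most
$$\sum_{d\ge1}\exp\{d(2\log m-c'L\lambda^2/B_k)\},$$
which tends to zero when $C\ge3/c'$. □

## 6. CONCLUSIONS AND DISCUSSIONS

The three count levels used in [1] cannot be reduced to two without changing the sample complexity. Under Assumptions 1–3, the price is between order $r$ and order $n$. Theorem 1 determines it up to constants on each fixed step of the staircase.

The theorem does not determine the price inside the constant-factor windows around the jumps. Nor does it cover steps whose index $k$ grows with $m$ before the cap $n$ is reached. Non-uniform null distributions, vanishing $\alpha$, and $r\gtrsim n$ are not treated.

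The tournament searches over all sets of size $r$. Whether a polynomial-time algorithm attains the same limits remains open.
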